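# Exact Frequentist Coverage for Bayesian Two-Layer Networks with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior of a smooth nonlinear two-layer network whose hidden weights are learned, when the sample size $n$ is comparable to the input dimension. Suppose no readout weight dominates and the width exceeds $\sqrt n$ by a polylogarithmic factor. We prove that the joint posterior predictive distribution of $O(n)$ new labels is then close in total variation to that of a Gaussian process. The exponent $1/2$ is optimal, and the model need not be well specified.

For odd activations and Gaussian noise, we deduce the limiting frequentist coverage of credible bounds on the test error. With hyperpriors on the output scale and the noise level, coverage is exactly nominal below a critical signal-to-noise ratio and tends to one above it. The exact coverage result includes networks with Gaussian priors on all weights. Finally, cooling the posterior of a sigmoidal network improves its mean precisely when the posterior predictive variance exceeds the test error. This confirms, in this model, a suggestion of Baek, Berchuck and Mukherjee.

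## 1 Introduction

Bayesian neural networks are used because their predictions come with error bars. Whether those error bars are right is poorly understood when the input dimension is comparable to the sample size. The prior does not wash out in this regime, so the classical Bernstein–von Mises theorem does not apply. Even in Gaussian sequence models, credible sets can have the wrong frequentist coverage (Cox, 1993; Freedman, 1999).

Baek, Berchuck and Mukherjee (2023) took up this question for the random features (RF) model, a two-layer network with frozen hidden weights. They compared the limit of the expected posterior predictive variance (PPV) with that of the test error. For infinitely overparameterized models with a tuned ridge, the two agree below a critical signal-to-noise ratio found by Mei and Montanari (2022). Above it, the posterior is too wide.

Their discussion leaves three questions. What happens when the features are learned? Does agreement of the limits give correct coverage? Does an overly wide posterior explain the cold posterior effect of Wenzel et al. (2020)?

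The questions are linked. Tempering does not change the posterior mean of an RF model, so the third question needs learned features. With learned features the posterior has no closed form. Coverage depends on fluctuations of order $n^{-1/2}$, so a first-order description of that posterior is not enough.

For networks of width $N$, we prove the following.

1. **A Gaussian approximation of the posterior.** Its total variation error is $\sqrt n/N$, up to logarithms. The bound is nonasymptotic and allows far more samples than neurons. The approximation can fail completely when $N=o(\sqrt n)$.
2. **A phase transition for coverage.** Hierarchical credible bounds on the test error are asymptotically exact below the critical ratio and conservative above it.
3. **Freedman's phenomenon without hyperpriors.** If the hyperparameters are fixed at their ideal values, the PPV and the test error have the same limit, but coverage is not nominal.
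4. **A criterion for cold posteriors.** Cooling lowers the limiting risk if and only if the limiting PPV exceeds the limiting test error.

Section 2 sets up the model and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Background on the Two-Layer Model

Inputs lie on the sphere $\mathbb S^{d-1}(\sqrt d)$. We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the operator norm of a matrix, and for the $L^2$ norm of a function under the uniform measure on the sphere. For an activation $\sigma$ and $Z\sim\mathcal N(0,1)$, put
$$\mu_1=\mathbb E[Z\sigma(Z)],\qquad \mu_*^2=\operatorname{Var}\sigma(Z)-\mu_1^2,\qquad \zeta=\mu_1/\mu_* .$$
Let $k(c)=\operatorname{Cov}(\sigma(Z),\sigma(Z'))$, where $Z,Z'$ are jointly standard normal with correlation $c$.

### 2.1 The Network as Bayesian Model

The working model is
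$$f(x)=\sqrt{\frac qN}\sum_{j=1}^N a_j\,\sigma\!\left(\frac{\langle\theta_j,x\rangle}{\sqrt d}\right),\qquad \theta_j\overset{\rm iid}\sim\mathcal N(0,I_d),\qquad y\mid x\sim\mathcal N(f(x),v). \tag{1}$$
We normalize the readout by $|a|^2=N$, so that $q$ carries its scale, and we write the noise variance as $v=q\lambda$. The parameters $a,q,\lambda$ may be fixed or given priors.

Let $\Pi$ be the posterior given $n$ labeled points, and let $\widehat f$ be the posterior mean. In contrast to the RF model, the posterior updates the hidden weights $\Theta=(\theta_j)$.

The *Gaussian model* associated with (1) has the same likelihood. Its prior on $f$ is the centered Gaussian process with covariance $q\,k(\langle x,x'\rangle/d)$.

### 2.2 Risk, Variance and Credible Sets

Suppose the data have regression function $f_d$ and noise variance $\tau^2$. Define
$$R=\|f_d-\widehat f\|^2,\qquad \mathcal E(f,v)=\|f-\widehat f\|^2+v,\qquad S^2=\mathbb E_\Pi\,\mathcal E(f,v).$$
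Thus $\mathcal E(f,v)$ is the test error that $\widehat f$ would have if $(f,v)$ were the truth. Its true value is $R+\tau^2$, and its posterior mean $S^2$ is the expected PPV. These are the two quantities compared by Baek et al.

For $\alpha\in(0,1)$, let $r_\alpha$ be the posterior $(1-\alpha)$-quantile of $\mathcal E$. We study the credible set
$$\mathcal C_\alpha=\{(f,v):\|f-\widehat f\|^2+v\le r_\alpha\}.$$
At each noise level it is a ball around $\widehat f$. It covers $(f_d,\tau^2)$ exactly when $r_\alpha$ bounds the true test error.

### 2.3 Previous Works

Wide networks have Gaussian process priors (Neal, 1996). For a fixed data set their posteriors converge too (Hron et al., 2020), and Trevisan (2023) obtained rates of order $1/N$. Passing a bound directly from prior to posterior means dividing by the marginal likelihood, which is typically exponentially small in $n$. That route does not reach our regime.

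For proportional $n,d,N$, Pacelli et al. (2023), Cui et al. (2023) and Baglioni et al. (2026) derive predictions by methods of statistical physics. The closest rigorous result we know is that of Camilli et al. (2025). When the data come from the network prior itself, they show that the mutual information per sample and the optimal test error agree in the limit with those of a linear model. They also treat deep networks. Our approximation is for one hidden layer, but it holds in total variation, for misspecified labels, and at widths much smaller than $n$.

Coverage results for networks in nonparametric regression concern functionals (Wang and Ročková, 2020), or inflated balls from a last-layer posterior (Franssen and Szabó, 2022). The estimator there is consistent, whereas here its risk stays of order one.

Our proofs borrow several ideas. Liu et al. (2020) emphasized that wide networks have small Hessians. McDonald and Barron (2024) relate network posteriors to log-concave laws by a different, auxiliary-variable construction. Linearization of kernel matrices goes back to El Karoui (2010). Dicker and Erdogdu (2016) couple a fixed regression vector to a Gaussian one through rotation invariance.

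## 3 Results

### 3.1 Gaussian Characterization

In this subsection the data are arbitrary. Fix $a$ and $\lambda$, and take $q=1$, which amounts to dividing the labels by $\sqrt q$. Consider inputs $x_1,\dots,x_p$, of which the first $n\ge0$ carry labels $y\in\mathbb R^n$. Put
$$\mathbf f=(f(x_i))_{i\le p},\qquad G_{il}=\langle x_i,x_l\rangle/d,\qquad K_{il}=k(G_{il}),$$
$$\gamma=\big((K_n+\lambda I)^{-1}y,\ 0\big)\in\mathbb R^p,$$
where $K_n$ is the leading $n\times n$ block of $K$. In the Gaussian model, the posterior mean of $\mathbf f$ is $K\gamma$.

**Assumption 1.** The activation is $C^3$, and $\sigma',\sigma'',\sigma'''$ are bounded. Either $\sigma$ is odd, or $N$ is even and $a_{2j}=-a_{2j-1}$ for all $j$.

This covers tanh and erf, and also softplus and GELU with paired readouts.

**Assumption 2.** The number $\kappa$ satisfies
$$\kappa\ge\max\{2,\ \log(pN),\ \|G\|,\ \|a\|_\infty,\ \lambda,\ \lambda^{-1},\ \|\gamma\|_\infty,\ \|G\gamma\|_\infty\}.$$

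**Theorem 1.** *There is a constant $C$, depending only on $\sigma$, such that the following holds under Assumptions 1–2 whenever*
$$\Delta:=\kappa^C\sqrt p/N\le1 .$$

*(a) The posterior mean satisfies $|\mathbb E_\Pi\mathbf f-K\gamma|\le\Delta$.*

*(b) The joint posterior predictive laws of $(y_{n+1},\dots,y_p)$ under the network and under the Gaussian model are within $\Delta$ in total variation.*

*(c) Let $\Lambda(y,\lambda)$ be the log marginal likelihood of the network minus that of the Gaussian model. If $(y',\lambda')$ also satisfies Assumption 2, then*
$$|\Lambda(y,\lambda)-\Lambda(y',\lambda')|\le\Delta\big(1+|y-y'|+\sqrt p\,|\lambda-\lambda'|\big).$$

*The same holds when the Gaussian model and $\gamma$ are defined with any positive semidefinite $\widetilde K$ in place of $K$, provided $1/N$ is replaced by $1/N+\|K-\widetilde K\|$ in $\Delta$.*

The norm in (a) is not normalized, so the error at a typical point is at most $\kappa^C/N$. The Gaussian model does not depend on $a$. Hence (a) and (b) remain true under any prior on readouts that satisfy the assumptions.

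For arbitrary inputs and bounded labels, the theorem already shows that polynomial width suffices. For high-dimensional inputs it gives the optimal exponent.

**Proposition 1.** *(a) Let $(x_i,y_i)$ be i.i.d., with $x_i$ uniform on the sphere and $y_i$ of bounded sub-Gaussian norm. Let $p\to\infty$ with $p=O(d)$, $\lambda$ fixed and $\|a\|_\infty\le\log p$. Then Assumption 2 holds with $\kappa=\log^2(pN)$, with probability tending to one.*

*(b) Let $\sigma=2\Phi-1$, where $\Phi$ is the normal distribution function. Take $a_j=1$, $\lambda=1$, bounded labels and $p=2n$ orthogonal inputs. If $N=o(\sqrt n)$, the distance in Theorem 1(b) tends to one.*

### 3.2 Comparison with Generalization Error

We now specialize to a version of the data model of Baek et al.

**Assumption 3.** The activation is odd and bounded, satisfies Assumption 1, and has $\mu_1\ne0$. For a fixed $\delta>0$,
$$n/d\to\psi_2\in(0,\infty),\qquad n^{1/2+\delta}\le N\le n^{1/\delta}.$$
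The inputs are i.i.d. uniform, and $y_i=f_d(x_i)+\varepsilon_i$ with independent $\mathcal N(0,\tau^2)$ errors. Here
$$f_d(x)=\langle\beta,x\rangle+f_d^{NL}(x),$$
where $\beta$ is any deterministic vector of norm $F_1>0$. The term $f_d^{NL}$ is an independent, centered, rotation-invariant Gaussian process of variance $F_*^2\ge0$, with spherical harmonics of degree at least three only. The signal-to-noise ratio $\rho=F_1^2/(F_*^2+\tau^2)$ is finite.

**Assumption 4.** The readout is a priori independent of $(\Theta,q,\lambda)$. Its prior is any law on $\{a:|a|^2=N,\ \|a\|_\infty\le\log n\}$.

Define the effective ridge $\nu=\nu(\lambda)=(\mu_*^2+\lambda)/\mu_1^2$ and the functions
$$\varphi(\nu)=\tfrac12\Big(\nu+1-\psi_2+\sqrt{(\nu+1-\psi_2)^2+4\psi_2\nu}\Big),$$
$$\mathcal R(\nu)=F_1^2\big[\varphi(\nu)+(\rho^{-1}-\nu)\varphi'(\nu)\big]-\tau^2,\qquad \mathcal S^2(\nu)=F_1^2\big[\varphi(\nu)+\rho^{-1}-\nu\big].$$
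The scale that maximizes the limiting marginal likelihood is $q(\lambda)=\mathcal S^2(\nu)/(\mu_1^2\varphi(\nu))$.

**Proposition 2.** *Under Assumptions 3–4 with $(q,\lambda)$ fixed, $R\to\mathcal R(\nu)$ in probability. If $q=q(\lambda)$, then also $S^2\to\mathcal S^2(\nu)$. Both $\mathcal S^2(\nu)-\tau^2-\mathcal R(\nu)$ and $\mathcal R'(\nu)$ have the sign of $\nu-1/\rho$.*

These are the RF formulae of Mei and Montanari and of Baek et al. for $N/d\to\infty$, with their ridge parameter equal to $\lambda/\psi_2$. With learned features they hold at every width ratio, and even when $N/d\to0$. In particular, there is no peak at $N=n$.

For the hierarchical model, give $(q,\lambda)$ a continuous positive density on a rectangle $[q_-,q_+]\times[\lambda_-,\lambda_+]\subset(0,\infty)^2$. We take the rectangle large enough that $\nu(\lambda_+)>1/\rho$, and that $q_-<q(\lambda)<q_+$ for all $\lambda\in[\lambda_-,\lambda_+]$. Put
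$$\rho_*=\frac{\mu_1^2}{\mu_*^2+\lambda_-}.$$
As $\lambda_-\downarrow0$ this tends to $\zeta^2$, which is the critical ratio of Mei and Montanari.

**Theorem 2.** *Under Assumptions 3–4, the following holds for every $\alpha\in(0,1)$.*

1. *In the hierarchical model with $\rho<\rho_*$,*
$$\mathbb P\big((f_d,\tau^2)\in\mathcal C_\alpha\big)\to1-\alpha .$$
*This remains true if Assumption 4 and the normalization of $a$ are replaced by the prior $a\sim\mathcal N(0,I_N)$.*
2. *In the hierarchical model with $\rho>\rho_*$, the coverage tends to one.*
3. *Let $\rho<\zeta^2$, and fix the hyperparameters so that $\nu(\lambda)=1/\rho$ and $q=q(\lambda)$. Then $S^2-\tau^2-R\to0$ in probability, but the coverage tends to $\Phi(\vartheta\,\Phi^{-1}(1-\alpha))$ for a constant $\vartheta\in(1,\infty)$.*

Item 1 holds for every $\beta$, and not only for most draws from a prior. The credible set is not inflated. In item 3 the posterior variance of the loss exceeds its sampling variance, which is the discrepancy found by Freedman (1999). The hyperprior removes it.

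### 3.3 Cold Posteriors

Fix $a$ as in Assumption 4, fix $\lambda$, and set $q=q(\lambda)$. Let $\Pi_T$ have density proportional to the $1/T$-th power of the posterior density of $\Theta$. Let $R_T$ be the risk of its mean prediction.

Call $\sigma$ *sigmoidal* if $\sigma'(0)>0$, $\sigma>0$ on $(0,\infty)$, and $z\sigma'(z)/\sigma(z)$ is strictly decreasing there. Both tanh and erf are sigmoidal.

**Theorem 3.** *Under Assumption 3 with $\sigma$ sigmoidal, $R_T\to\mathcal R(\nu_T)$ in probability for each $T>0$. Here $\nu_T$ is the effective ridge of the activation $\sigma(\sqrt T\,\cdot)/\sqrt T$. The following are equivalent:*

1. *Some $T<1$ has strictly smaller limiting risk than $T=1$.*
2. *The untempered posterior is too wide: $\mathcal S^2(\nu)>\mathcal R(\nu)+\tau^2$.*
3. *$\rho>\mu_1^2/(\mu_*^2+\lambda)$.*

*If these hold and $\lambda<\sigma'(0)^2/\rho$, then a unique $T\in(0,1)$ attains $\min_{\nu>0}\mathcal R(\nu)$.*

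When $\rho>\zeta^2$, no choice of $(q,\lambda)$ attains this minimum at $T=1$.

## 4 Discussion

The critical ratio that governs the agreement of two limits in the RF model also governs exact coverage and the cold posterior effect once the features are learned.

**Why a narrow network is Gaussian.** A neuron sees the data through the residuals, weighted by about $N^{-1/2}$. If no residual is large, the likelihood cannot overcome the curvature of the prior, and the posterior of $\Theta$ is essentially log-concave. Each neuron then responds almost linearly to the residuals. Symmetry cancels the quadratic response, and the cubic one contributes $\sqrt p/N$ in total.

**The choice of credible set.** Our sets involve $v$ because the data cannot asymptotically distinguish $F_*^2$ from $\tau^2$. In the setting of Theorem 2(1), the proof shows that $\|f-\widehat f\|^2$ concentrates under the posterior at $R+F_1^2/\zeta^2-F_*^2$. A credible ball for $f$ alone therefore has limiting coverage one if $F_*^2<F_1^2/\zeta^2$, and zero if $F_*^2>F_1^2/\zeta^2$.

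**What cooling does.** The nonlinear part of the network acts as extra noise, which lowering $\lambda$ cannot remove. Cooling shrinks the hidden weights and reduces that part. Tempering a Gaussian process regression posterior in function space, by contrast, only rescales its covariance (Adlam et al., 2020).

**Limitations.** We do not treat ReLU, deeper networks, or the boundary $\rho=\rho_*$. The coverage calculation uses Gaussian noise and the form of $f_d$, although Theorem 1 uses neither. We remove the bound on $\|a\|_\infty$ only in Theorem 2(1). Some such restriction is expected in general, since a few hidden units are predicted to condense and learn nonlinear features at large $n/N$ (*Two-Fluid Kernel Renormalization*, 2026).

## Appendix A: Proofs

We use two standard facts about a density $e^{-W}$ with $\nabla^2W\succeq\frac12I$ (Bakry et al., 2014). A 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/4}$. Also, the Langevin diffusion converges to this law in quadratic Wasserstein distance.

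For i.i.d. uniform inputs we use concentration on the sphere, the Marchenko–Pastur law, and the bound $\|G\|=O(1+p/d)$, which fails with exponentially small probability (Vershynin, 2018).

### Proof of Theorem 1

In this proof, $A\lesssim B$ means $A\le\kappa^{C'}B$ with $C'$ depending only on $\sigma$. The symbol $O(B)$ denotes a vector of norm $\lesssim B$. Put $\epsilon=\sqrt p/N$. The constant $C$ is chosen last, so any quantity that is $\lesssim\epsilon$ or $\lesssim N^{-1/2}$ may be assumed small.

Functions and products of vectors act coordinatewise. Let $U$ have rows $x_i/\sqrt d$, so $G=UU^\top$. Let $P$ project onto the first $n$ coordinates, and pad $y$ with zeros. With $s_j=a_j/\sqrt N$,
$$\mathbf f=\sum_js_j\sigma(U\theta_j),\qquad\sum_js_j^2=1,\qquad|s_j|\le\kappa/\sqrt N .$$
Put $\mathbf f^{(j)}=\mathbf f-s_j\sigma(U\theta_j)$. By Cauchy–Schwarz, $\mathbf f$ and $\mathbf f^{(j)}$ are $\sqrt\kappa\|\sigma'\|_\infty$-Lipschitz in $\Theta$. The Gaussian Poincaré inequality then gives $\|K\|\lesssim1$. We first take $\sigma$ odd.

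**Step 1: a log-concave surrogate.** Let $L=\kappa^{C_1}$, with $C_1$ chosen in Step 3. Take an even $C^3$ function $\ell$ that equals $r^2/(2\lambda)$ on $[-L,L]$ and satisfies
$$0\le\ell''\le1/\lambda,\qquad|\ell'|\le(L+1)/\lambda,\qquad|\ell'''|\le2/\lambda .$$
Then $\ell(r)\le r^2/(2\lambda)$ everywhere. For $r\in\mathbb R^p$ write $\Psi(r)=P\ell'(r)$. Define
$$\widetilde\Pi(d\Theta)\propto\exp\Big(-\tfrac12\sum_j|\theta_j|^2-\sum_{i\le n}\ell(y_i-\mathbf f_i)\Big)d\Theta,$$
with expectation $\widetilde{\mathbb E}$.

The Hessian of the potential is the identity, plus a positive semidefinite matrix, minus a block diagonal matrix with blocks
$$s_jU^\top\operatorname{diag}\big(\Psi(y-\mathbf f)\,\sigma''(U\theta_j)\big)U .$$
These blocks have norm $\lesssim N^{-1/2}$, so the Hessian is at least $\frac12I$. Thus, for every unit vector $e$,
$$\widetilde\Pi\big(|\langle e,\mathbf f-\widetilde{\mathbb E}\mathbf f\rangle|>x\big)\le2\exp\big(-x^2/(4\kappa\|\sigma'\|_\infty^2)\big). \tag{2}$$
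The same holds for $\mathbf f^{(j)}$. The right side does not depend on $L$.

**Step 2: the response of one neuron.**

**Lemma 1.** *Fix $r\in\mathbb R^p$ and $|s|\le\kappa/\sqrt N$. Write $z=U\theta$, and let $\mathbb E_s$ refer to the density on $\mathbb R^d$ proportional to*
$$\exp\Big(-\tfrac12|\theta|^2-\sum_{i\le n}\ell(r_i-s\sigma(z_i))\Big).$$
*With $H=1+\|G\Psi(r)\|_\infty$,*
$$|\mathbb E_s\sigma(z)|\lesssim|s|\sqrt p,\qquad|\mathbb E_s\sigma(z)-sK\Psi(r)|\lesssim|s|^3\sqrt p\,H^3 .$$

*Proof.* The density is strongly log-concave, as in Step 1. Put $F_s(z)=\sigma'(z)\Psi(r-s\sigma(z))$. Its Langevin diffusion is
$$d\theta_t=\big(-\theta_t+sU^\top F_s(U\theta_t)\big)dt+\sqrt2\,dB_t .$$
Run this equation with parameters $s$, $-s$ and $0$, using the same Brownian motion and the same standard normal initial value. Denote the resulting processes $U\theta_t$ by $z^+$, $z^-$ and $g$. Then $g$ is a stationary Gaussian process with $\mathbb E g_tg_{t'}^\top=e^{-|t-t'|}G$, and
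$$z^\pm=g\pm s\,\mathcal AF_{\pm s}(z^\pm),\qquad(\mathcal Ah)_t=\int_0^te^{-(t-t')}Gh_{t'}\,dt' .$$

The operator $\mathcal A$ has norm at most $\kappa$ for $\|h\|_*=\sup_t(\mathbb E|h_t|^2)^{1/2}$. Since $\|F_{\pm s}\|_\infty\lesssim1$, we get $\|z^\pm-g\|_*\lesssim|s|\sqrt p$. As $\mathbb E\sigma(g_t)=0$, letting $t\to\infty$ proves the first bound.

Put $b=\mathcal AF_0(g)$. The $i$-th coordinate of $GF_0(g_t)$ has mean $\mu_1(G\Psi(r))_i$. It is a function of a standard normal vector, with Lipschitz constant $\lesssim1$. Gaussian concentration and $\log p\le\kappa$ therefore give
$$\sup_t(\mathbb E D_t^6)^{1/6}\lesssim H,\qquad D_t:=1+\|b_t\|_\infty+\|\sigma(g_t)\|_\infty .$$

Define the remainders
$$e^\pm=z^\pm-g\mp sb=\pm s\,\mathcal A\big[F_{\pm s}(z^\pm)-F_0(g)\big].$$
The maps $F_{\pm s}$ have Lipschitz constant $\lesssim1$, and $|F_{\pm s}(g)-F_0(g)|\lesssim|s||\sigma(g)|$. Hence $\|e^\pm\|_*\lesssim s^2\sqrt p$.

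The difference of the two remainders is smaller. We have
$$e^+-e^-=s\,\mathcal A\big[F_s(z^+)+F_{-s}(z^-)-2F_0(g)\big].$$
Replacing $z^\pm$ by $g\pm sb$ changes the bracket by $O(|e^+|+|e^-|)$. What remains is a second difference of $s'\mapsto F_{s'}(g_t+s'b_t)$. For $|s'|\le1$, each coordinate of this map has second derivative $\lesssim D_t^2$ in absolute value. Therefore
$$\|e^+-e^-\|_*\lesssim|s|^3\sqrt p\,H^2 .$$

Now write $z^+=(g+e^+)+sb$ and $z^-=(g+e^+)-sb-(e^+-e^-)$. Expand $\sigma$ around $g+e^+$, where the quadratic terms cancel, and then replace $\sigma'(g+e^+)$ by $\sigma'(g)$. At each time this gives
$$|\sigma(z^+)-\sigma(z^-)-2s\sigma'(g)b|\lesssim|e^+-e^-|+|s|^3\sqrt p\,D_t^3+|s|D_t|e^+| .$$
The right side has expectation $\lesssim|s|^3\sqrt p\,H^3$.

Let $t\to\infty$. The substitution $\theta\mapsto-\theta$ shows that $\mathbb E_{-s}\sigma(z)=-\mathbb E_s\sigma(z)$. So $\mathbb E[\sigma(z_t^+)-\sigma(z_t^-)]\to2\mathbb E_s\sigma(z)$. Finally, $k'(c)=\mathbb E\sigma'(Z)\sigma'(Z')$ and $k(0)=0$, so
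$$\mathbb E[\sigma'(g_{t,i})b_{t,i}]\to\sum_l\Psi(r)_l\int_0^\infty e^{-t'}G_{il}\,k'(e^{-t'}G_{il})\,dt'=(K\Psi(r))_i .\qquad\square$$

**Step 3: the posterior mean.** Let $\mathbf d=\widetilde{\mathbb E}\mathbf f-K\gamma$. We claim that
$$|\mathbf d|\le1\quad\Longrightarrow\quad|\mathbf d|\lesssim\epsilon . \tag{3}$$

Put $r=y-\mathbf f$ and $r^{(j)}=y-\mathbf f^{(j)}$. Given the other neurons, $\theta_j$ has the law in Lemma 1 with parameters $(r^{(j)},s_j)$. The first bound of the lemma gives
$$|\widetilde{\mathbb E}r^{(j)}-\widetilde{\mathbb E}r|\lesssim s_j^2\sqrt p\lesssim\epsilon . \tag{4}$$
Since $P(y-K\gamma)=\lambda\gamma$, we also have $P\widetilde{\mathbb E}r=\lambda\gamma-P\mathbf d$.

Suppose $|\mathbf d|\le1$. Then the coordinates of $Pr$ and $Pr^{(j)}$ have means at most $\kappa^2+2$ in absolute value, and those of $GPr^{(j)}$ have means $\lesssim1$. By (2), we can choose $C_1$, depending only on $\sigma$, so that
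$$\widetilde\Pi(\|Pr\|_\infty>L)\le(pN)^{-10},\qquad\widetilde\Pi(\|Pr^{(j)}\|_\infty>L)\le(pN)^{-10}. \tag{5}$$

Off the second event, $\Psi(r^{(j)})=Pr^{(j)}/\lambda$. On it, we still have $|\Psi(r^{(j)})|\lesssim\sqrt p$. Using (2), (4) and Cauchy–Schwarz, we obtain
$$\widetilde{\mathbb E}\big(1+\|G\Psi(r^{(j)})\|_\infty\big)^3\lesssim1,\qquad\widetilde{\mathbb E}\Psi(r^{(j)})=\gamma-P\mathbf d/\lambda+O(\epsilon).$$
Apply the second bound of Lemma 1 to each neuron. Since $\sum_js_j^4\le\kappa^2/N$,
$$\widetilde{\mathbb E}\mathbf f=\sum_js_j^2K\,\widetilde{\mathbb E}\Psi(r^{(j)})+O(\epsilon)=K\gamma-KP\mathbf d/\lambda+O(\epsilon). \tag{6}$$
Thus $\mathbf d+KP\mathbf d/\lambda=O(\epsilon)$. Applying $P$ and using $PKP\succeq0$ gives $|P\mathbf d|\lesssim\epsilon$. Substituting back proves (3).

Now replace $y$ by $cy$ with $0\le c\le1$, which preserves Assumption 2. The vector $\mathbf d$ is continuous in $c$, and it vanishes at $c=0$ by symmetry. By (3), its norm never lies in $(\frac12,1]$. Hence $|\mathbf d|\lesssim\epsilon$ at $c=1$, and (5) holds there.

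It remains to return to $\Pi$. Since $\ell$ lies below the squared loss, $d\Pi/d\widetilde\Pi=W/\widetilde{\mathbb E}W$ with $0\le W\le1$, and $W=1$ when $\|Pr\|_\infty\le L$. By (5), $\Pi\le2\widetilde\Pi$. By (2), (5) and Cauchy–Schwarz, the two means of $\mathbf f$ differ by $O((pN)^{-5})$. This proves (a). It also gives, for unit vectors $e$,
$$\Pi\big(|\langle e,\mathbf f-K\gamma\rangle|>1+x\big)\le4\exp\big(-x^2/(4\kappa\|\sigma'\|_\infty^2)\big). \tag{7}$$

**Step 4: from means to densities.** Put $\lambda_0=1/(2\kappa)$ and split the noise in two. Let $Y=\mathbf f+\mathcal N(0,\lambda_0I_p)$, and obtain all $p$ labels by adding further noise of variance $\lambda-\lambda_0$ to $Y$.

Let $\Gamma(Y)$ be the log ratio of the prior densities of $Y$ in the network and in the Gaussian model. With $M=(K+\lambda_0I)^{-1}$, differentiation gives
$$\nabla\Gamma(Y)=\lambda_0^{-1}\big(\mathbb E[\mathbf f\mid Y]-KMY\big),$$
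where the conditional mean is that of the network. Consider the convex set
$$\mathcal D=\{Y:\|MY\|_\infty\le\kappa^{C_2},\ \|GMY\|_\infty\le\kappa^{C_2}\},\qquad C_2\ge2 .$$
Apply (a) with all $p$ points labeled by $Y$, with noise $\lambda_0$, and with $\kappa^{C_2}$ in place of $\kappa$. It shows that $|\nabla\Gamma|\lesssim\epsilon$ on $\mathcal D$. So $\Gamma|_{\mathcal D}$ has an extension $\overline\Gamma$ to $\mathbb R^p$ with Lipschitz constant $\lesssim\epsilon$. This extension does not depend on $(y,\lambda)$.

Let $Q$ and $Q_0$ be the laws of $Y$ given the training labels, in the network and in the Gaussian model. Under either law,
$$Y=(K+\lambda_0I)\gamma+\big(I-\tfrac{\lambda_0}\lambda P\big)(\mathbf f-K\gamma)+\xi,$$
where $\xi$ is centered Gaussian with covariance at most $\lambda_0I$. The matrix $M$ maps the first term to $\gamma$. By (7) and its Gaussian analogue, we can choose $C_2$ so that both laws give $\mathcal D$ mass at least $1-(pN)^{-10}$.

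Bayes' formula gives $dQ/dQ_0=e^{\Gamma-\Lambda}$, with $\Lambda=\Lambda(y,\lambda)$. Put $\Gamma_0=\mathbb E_{Q_0}\overline\Gamma$. The law $Q_0$ is Gaussian with covariance $\lesssim1$, so concentration yields $\mathbb E_{Q_0}|e^{\overline\Gamma-\Gamma_0}-1|\lesssim\epsilon$. From
$$Q(\mathcal D)=e^{\Gamma_0-\Lambda}\,\mathbb E_{Q_0}\big[e^{\overline\Gamma-\Gamma_0}\mathbf 1_{\mathcal D}\big]$$
we conclude that $|\Lambda-\Gamma_0|\lesssim\epsilon$. Consequently
$$d_{TV}(Q,Q_0)\le Q(\mathcal D^c)+Q_0(\mathcal D^c)+\mathbb E_{Q_0}|e^{\overline\Gamma-\Lambda}-1|\lesssim\epsilon .$$
Both models generate the new labels from $Y$ in the same way. This proves (b).

The law $Q_0$ has mean $(K+\lambda_0I)\gamma$ and precision matrix $M+P/(\lambda-\lambda_0)$. This matrix and its inverse have norm $\lesssim1$. Changing $(y,\lambda)$ to $(y',\lambda')$ therefore moves $Q_0$ by $\lesssim|y-y'|+\sqrt p|\lambda-\lambda'|$ in Wasserstein distance. Since $\overline\Gamma$ is Lipschitz and $|\Lambda-\Gamma_0|\lesssim\epsilon$, this proves (c).

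**The remaining cases.** The fact that $K$ is the kernel of the network was used only in (6) and in the bound $\|K\|\lesssim1$. Since $|\Psi|\lesssim\sqrt p$, replacing $K$ by $\widetilde K$ in (6) costs $O(\sqrt p\|K-\widetilde K\|)$. This gives the last assertion of the theorem.

For paired readouts, treat each pair as one unit. Then $z_i\in\mathbb R^2$, the activation is $\sigma(z_{i1})-\sigma(z_{i2})$, and its gradient replaces $\sigma'$. Exchanging the two neurons replaces $\theta\mapsto-\theta$. The unit is centered, and the proof of Lemma 1 applies with $2K$ in place of $K$. The sum of $2s_j^2$ over pairs is one, so (6) is unchanged. $\square$

### Proof of Proposition 1

(a) With probability tending to one, $\|G\|=O(1)$ and $\max_i|y_i|\le\log p$. Let $\gamma^{(i)}$ be computed without observation $i$ and padded with zeros. For $i>n$, this is $\gamma$. The vector $\gamma^{(i)}$ is independent of $x_i$ and has norm $O(\sqrt p\log p)$.

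As functions of $x_i/\sqrt d$, both $(K\gamma^{(i)})_i$ and $(G\gamma^{(i)})_i$ are $O(|\gamma^{(i)}|)$-Lipschitz. Their means are $O(\|\gamma^{(i)}\|_1/d)$, because $|k(c)-\mu_1^2c|\le\mu_*^2c^2$. By concentration on the sphere, all these quantities are $O(\log^{3/2}p)$.

For $i\le n$, block inversion gives
$$|\gamma_i|\le|y_i-(K\gamma^{(i)})_i|/\lambda,\qquad|\gamma-\gamma^{(i)}|=O(|\gamma_i|).$$
The bounds on $\|\gamma\|_\infty$ and $\|G\gamma\|_\infty$ follow.

(b) In each model the $n$ new labels are i.i.d. and independent of the training labels. Their variances agree. Since $\sigma(Z)$ is uniform on $[-1,1]$, their fourth moments differ by $2/(15N)$. Their eighth moments are bounded, so the empirical fourth moment has standard deviation $O(n^{-1/2})$. It separates the two laws when $N=o(\sqrt n)$. $\square$

### Reduction to a Linear Model

Assumptions 3–4 are now in force. We call $a$ *admissible* if it lies in the set in Assumption 4. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. The letter $c$ denotes small positive constants.

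Reparametrize the hyperparameters by
$$h=(u,w)=\big(q\mu_1^2,\ q(\mu_*^2+\lambda)\big),\qquad h_0=(u_0,w_0)=(F_1^2,\ F_*^2+\tau^2),$$
so that $\nu=w/u$. The Gaussian model with $\widetilde K=\mu_1^2G+\mu_*^2I$ is the linear model
$$y\mid x\sim\mathcal N(\langle b,x\rangle,w),\qquad b\sim\mathcal N(0,uI/d).$$
Let $X$ be the $n\times d$ design, $G_n=XX^\top/d$ and $C_h=uG_n+wI$. The posterior of $b$ is $\mathcal N(b_h,\Omega_h)$, where
$$b_h=\frac udX^\top C_h^{-1}y,\qquad\Omega_h=\frac ud\Big(I+\frac{X^\top X}{\nu d}\Big)^{-1}.$$

We first simplify the data. The spaces of spherical harmonics of degree at least three have dimension at least $cd^3$. So the covariance of $f_d^{NL}$ at two independent inputs has mean square $O(d^{-3})$. This has two consequences. First, $\|f_d^{NL}\|^2=F_*^2+O_P(d^{-3/2})$. Second, the covariance of $y$ given $X$ differs from $w_0I$ by $O_P(n^{-1/2})$ in Frobenius norm, so the corresponding Gaussian laws merge in total variation.

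By rotation invariance, we may also give $\beta$ a uniformly random direction. For statements about $(X,y,\beta)$ we may therefore assume that
$$\beta=F_1\omega/|\omega|,\qquad y=X\beta+\sqrt{w_0}\,\xi, \tag{8}$$
with $\omega\in\mathbb R^d$ and $\xi\in\mathbb R^n$ independent standard normal vectors.

Let $\Pi_{a,h}$ be the network posterior given $(a,h)$, with mean $\widehat f_{a,h}$. Let $\Lambda_a(h)$ be the log ratio of its marginal likelihood to that of the linear model. Put $\widehat b=\int b_h\,d\Pi$.

**Lemma 2.** *Let $h$ range over a fixed compact set of hyperparameters that supports the prior. With probability tending to one, the following hold for all admissible $a$ and all $h,h'$.*

*(a) $\|\widehat f_{a,h}-\langle b_h,\cdot\rangle\|\le n^{-1/2-c}$.*

*(b) $|\Lambda_a(h)-\Lambda_a(h')|\le n^{-c}(1+\sqrt n|h-h'|)$.*

*(c) The law of $\mathcal E$ under $\Pi_{a,h}$ can be coupled with that of $|b-\widehat b|^2+w$, where $b\sim\mathcal N(b_h,\Omega_h)$, so that the two differ by at most $n^{-1/2-c}$ with probability at least $1-n^{-c}$. Both have second moments bounded by a power of $\log n$.*

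*Proof.* Add $m\le n^{1+c_0}$ independent test inputs, where $c_0$ is small, and put $p=n+m$.

*The hypotheses of Theorem 1.* Given the inputs, each coordinate of $\gamma$, $G\gamma$ and $K\gamma$ is a linear form in the sub-Gaussian vector $(\sqrt d\beta,\xi)$. Its coefficients have norm $O(\|G\|^{3/2})$. This holds whether $\gamma$ is defined from $K$ or from $\widetilde K$.

A union bound over the coordinates and a polynomially fine grid of $h$ shows that Assumption 2 holds for all $h$ with $\kappa=n^{2c_0}$, on an overwhelming event. For $m\le n$ one can take $\kappa=\log^2n$, and then also $\|K\gamma\|_\infty\le\kappa$. By Markov's inequality these events remain overwhelming given the training data, outside a set of vanishing probability.

The matrix $E=K-\widetilde K$ has zero diagonal. Its other entries are $e(G_{il})$, where $e(t)=k(t)-\mu_1^2t$ is odd and satisfies $|e(t)|\le\mu_*^2|t|^3$. Let $\mathsf T$ be the integral operator on the sphere with kernel $e(\langle x,x'\rangle/d)$. Then $\operatorname{tr}\mathsf T^2=O(d^{-3})$.

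The operator $\mathsf T$ commutes with rotations and kills constants, so each nonzero eigenvalue has multiplicity at least $d$. Hence $\operatorname{tr}\mathsf T^4\le(\operatorname{tr}\mathsf T^2)^2/d=O(d^{-7})$. Separating closed walks with four distinct indices from the rest gives
$$\mathbb E\|E\|^4\le\mathbb E\operatorname{tr}E^4=O(p^4d^{-7}+p^3d^{-6}). \tag{9}$$
Thus $\|E\|\le n^{-2/3}$ with probability at least $1-n^{-c}$. For small $c_0$, Theorem 1 then applies with $\widetilde K$ and $\Delta\le n^{-c}$.

*Part (b).* Apply Theorem 1(c) with $m=0$ and labels $y/\sqrt q$, noting that $|y|=O(\sqrt n)$.

*Part (a).* Take $m=n$ and apply Theorem 1(a) with $K$. Average its square over the test inputs. On the exceptional event use $|f|\le\sqrt{qN}\|\sigma\|_\infty$. It follows that $\widehat f_{a,h}$ is within $n^{-1/2-c}$ in $L^2$ of
$$\sqrt q\sum_{i\le n}\gamma_i\big[\mu_1^2\langle x_i,x\rangle/d+e(\langle x_i,x\rangle/d)\big].$$
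Replacing $K$ by $\widetilde K$ changes $\gamma$ by $O(\sqrt n\|E\|)$. So by (9), the linear part of this function is within $O_P(n^{-3/4})$ of $\langle b_h,\cdot\rangle$. The values of the other part at the test inputs are coordinates of $\sqrt qE\gamma$. Averaging over those inputs and using (9) again, its norm is $O_P(n^{-3/4})$.

*Part (c).* Applying (7) with one test input shows that $\mathbb E_{\Pi_{a,h}}\mathbb E_xf(x)^4$ is bounded by a power of $\log n$. In the linear model the corresponding moment is bounded, and $|\widehat b|=O(1)$. This gives the moment bounds.

Now take $m=\lfloor n^{1+c_0}\rfloor$, draw new labels from the posterior predictive law, and form
$$\frac1m\sum_{i>n}(y_i-\langle\widehat b,x_i\rangle)^2 .$$
By Chebyshev's inequality, under the network this is within $n^{-1/2-c}$ of $\|f-\langle\widehat b,\cdot\rangle\|^2+v$, with probability at least $1-n^{-c}$. Under the linear model it is equally close to $|b-\widehat b|^2+w$. Theorem 1(b) lets us couple the two test samples so that they coincide with probability at least $1-n^{-c}$. Finally, (a) lets us replace $\langle\widehat b,\cdot\rangle$ by $\widehat f$. $\square$

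Since $f_d^{NL}$ is orthogonal to linear functions, Lemma 2(a) gives
$$R+\tau^2=|\widehat b-\beta|^2+w_0+o_P(n^{-1/2}). \tag{10}$$

To analyze the right side, define for $h'=(u',w')$
$$\beta(h')=\sqrt{u'/d}\;\omega,\qquad y(h')=X\beta(h')+\sqrt{w'}\,\xi .$$
For fixed $h'$, this is a draw from the linear model. The actual data (8) correspond to the random value
$$h_\omega=(u_0d/|\omega|^2,\ w_0)=h_0+O_P(n^{-1/2}).$$
Introduce the normalized log likelihood and the test error
$$\mathcal L(h',h)=-\frac1{2n}\big[\log\det C_h+y(h')^\top C_h^{-1}y(h')\big],$$
$$\mathcal T(h',h)=\Big|\beta(h')-\frac udX^\top C_h^{-1}y(h')\Big|^2+w' .$$
A bar will denote expectation over $(\omega,\xi)$ at fixed arguments.

The random part of each function is $1/n$ times a quadratic form in $(\omega,\xi)$. On compact parameter sets, the matrix of this form and all its derivatives are bounded in operator norm. The variance formula for Gaussian quadratic forms and Sobolev embedding thus give
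$$\|\mathcal L-\overline{\mathcal L}\|_{C^3}+\|\mathcal T-\overline{\mathcal T}\|_{C^3}=O_P(n^{-1/2}). \tag{11}$$
The means are linear spectral statistics of $G_n$. They converge, together with their derivatives, by the Marchenko–Pastur law.

Put $V(h)=\operatorname{tr}\Omega_h+w$. The posterior mean minimizes the Bayes risk, so $\overline{\mathcal T}(h',h)\ge V(h')$, with equality at $h'=h$. Since $\overline{\mathcal T}$ is linear in $h'$, it follows that
$$\overline{\mathcal T}(h',h)=h'\cdot\nabla V(h)=V(h')+O(|h-h'|^2). \tag{12}$$

### Proof of Proposition 2

Let $M_j=\int(g+\nu)^{-j}\,d\mu(g)$, where $\mu$ is the limiting spectral law of $G_n$. The Marchenko–Pastur equation reads
$$1/M_1=\nu+1-\psi_2+\psi_2\nu M_1 .$$
Hence $1/M_1=\varphi(\nu)$, and
$$V(h)\to u\,[1-\psi_2+\psi_2\nu M_1+\nu]=u\varphi(\nu).$$
By (10)–(12),
$$R+\tau^2\to u_0(\varphi-\nu\varphi')+w_0\varphi'=\mathcal R(\nu)+\tau^2 .$$
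By Lemma 2(c), $S^2=V(h)+o_P(1)$. When $q=q(\lambda)$, its limit is $\mathcal S^2(\nu)$.

The law $\mu$ is not a point mass, so Cauchy–Schwarz gives
$$\varphi'=M_2/M_1^2>1,\qquad\varphi''=2(M_2^2-M_1M_3)/M_1^3<0 .$$
The signs now follow from
$$\mathcal S^2-\tau^2-\mathcal R=F_1^2(\nu-\rho^{-1})(\varphi'-1),\qquad\mathcal R'=F_1^2(\rho^{-1}-\nu)\varphi''.\qquad\square$$

### Proof of Theorem 2

Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Item 1 under Assumption 4.** Since $\rho<\rho_*$, the point $h_0$ is interior to the support of the hyperprior. Define
$$\mathbf s=\sqrt n\,\nabla_h\mathcal L(h_0,h)\big|_{h=h_0},\qquad A=\sqrt n\,(\mathcal T-\overline{\mathcal T})(h_0,h_0).$$
Given $X$, the score $\mathbf s$ is a function of $y(h_0)$. The variable $A$ is a function of $\beta(h_0)-\mathbb E[\beta(h_0)\mid y(h_0)]$, which is $\mathcal N(0,\Omega_{h_0})$ and independent of $y(h_0)$. Both are centered Gaussian quadratic forms whose matrices have norm $O(n^{-1/2})$. Hence
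$$(\mathbf s,A)\Rightarrow\mathcal N(0,J)\otimes\mathcal N(0,v_1),$$
where
$$J=\frac12\int\frac{(g,1)^\top(g,1)}{(u_0g+w_0)^2}\,d\mu(g)\succ0,\qquad v_1=\lim2n\operatorname{tr}\Omega_{h_0}^2>0 .$$

*The hyperparameters.* Put $\eta=\sqrt n(h-h_\omega)$. Given $a$, the posterior density of $h$ is proportional to the hyperprior density times the exponential of
$$n\big[\mathcal L(h_\omega,h)-\mathcal L(h_\omega,h_\omega)\big]+\Lambda_a(h)-\Lambda_a(h_\omega). \tag{13}$$
The normalized Kullback–Leibler divergence satisfies
$$\overline{\mathcal L}(h',h')-\overline{\mathcal L}(h',h)\ge\frac cn\operatorname{tr}(C_h-C_{h'})^2\ge c|h-h'|^2 .$$
By (11) and Lemma 2(b), the exponent (13) is therefore at most $-c|\eta|^2+O_P(1)(1+|\eta|)$. For bounded $\eta$ it equals $\eta\cdot\mathbf s-\frac12\eta^\top J\eta+o_P(1)$. Here we used (11) and the vanishing of $\nabla_h\overline{\mathcal L}$ on the diagonal to move the score from $h_\omega$ to $h_0$.

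Both statements are uniform in $a$. So the posterior of $\eta$ is within $o_P(1)$ of $\mathcal N(J^{-1}\mathbf s,J^{-1})$ in total variation, and its second moment is $O_P(1)$.

*The true loss.* Let $\bar h$ be the posterior mean of $h$. Taylor expansion gives $\widehat b=b_{\bar h}+O_P(1/n)$. So (10) reads $R+\tau^2=\mathcal T(h_\omega,\bar h)+o_P(n^{-1/2})$. By (11) and (12),
$$\sqrt n\,\big(R+\tau^2-V(h_\omega)\big)=A+o_P(1). \tag{14}$$

*The posterior loss.* For bounded $\eta$ we have $|b_h-\widehat b|=O_P(n^{-1/2})$ and $\|\Omega_h\|=O(1/n)$. Thus, for $b\sim\mathcal N(b_h,\Omega_h)$,
$$|b-\widehat b|^2=|b-b_h|^2+O_P(1/n).$$
By Lemma 2(c), the law of $\sqrt n(\mathcal E-V(h))$ given $(a,h)$ tends to $\mathcal N(0,v_1)$.

Let $\dot V=\lim\nabla V(h_0)$ and $v_2=\dot V^\top J^{-1}\dot V$. Integrating over $h$, the posterior law of $\sqrt n(\mathcal E-V(h_\omega))$ is asymptotically $\mathcal N(\dot V^\top J^{-1}\mathbf s,\ v_1+v_2)$. Therefore
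$$\sqrt n\,\big(r_\alpha-V(h_\omega)\big)=\dot V^\top J^{-1}\mathbf s+z_\alpha\sqrt{v_1+v_2}+o_P(1). \tag{15}$$

By (14) and (15), coverage is the event
$$A-\dot V^\top J^{-1}\mathbf s\le z_\alpha\sqrt{v_1+v_2}+o_P(1).$$
The left side tends in law to $\mathcal N(0,v_1+v_2)$. So the probability tends to $1-\alpha$.

**Item 1 for Gaussian readouts.** Let $\chi=|a|^2/N$, and replace $(a,q,\lambda)$ by $(a/\sqrt\chi,\ q\chi,\ \lambda/\chi)$. This leaves $f$ and $v$ unchanged. The new $a$ is uniform on the sphere and independent of the new hyperparameters. Their density is bounded, and near $h_0$ it converges uniformly to the original one.

Let $\mathcal B$ be the event that $a$ is not admissible or that $(q,\lambda)\notin[q_-/2,2q_+]\times[\lambda_-/2,2\lambda_+]$. The preceding proof applies to the prior conditioned on $\mathcal B^c$, since it used only these properties of the hyperprior. As $|f|\le\sqrt{qN}\|\sigma\|_\infty$, it suffices to show that
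$$\mathbb E_\Pi[(1+q)\mathbf 1_{\mathcal B}]=O_P(n^{-D})\quad\text{for every }D. \tag{16}$$

The prior expectation of $(1+q)\mathbf 1_{\mathcal B}$ is smaller than every power of $1/n$. Let $p_*$ be the density of $y$ given $X$ under (8). By Markov's inequality, the numerator in Bayes' formula for (16) is $O_P(n^{-D})\,p_*(y)$ for every $D$. We show that the denominator is at least $n^{-4}p_*(y)$ with probability tending to one.

Let $p_h$ be the marginal density of $y$ in the linear model. The norm of $\beta(h_0)$ is within $1/n$ of $F_1$ with probability of order $n^{-1/2}$. Such a change of norm alters the log likelihood by $O(1)$. Hence $p_{h_0}(y)\ge p_*(y)/n$.

Next fix an admissible $a$, and apply Theorem 1(b) with $\widetilde K$ and no labeled points. It shows that the marginal laws of the labels under the network and the linear model at $h_0$ merge in total variation. Their log density ratio at $y(h_0)$ is therefore $o_P(1)$.

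The vector $y(h_0)$ satisfies Assumption 2 for the same reason as $y$, and $|y-y(h_0)|=O_P(1)$. So Theorem 1(c) gives $\Lambda_a(h_0)=o_P(1)$, with bounds that do not depend on $a$. By Fubini's theorem, with probability tending to one, $\Lambda_a(h_0)\ge-1$ for a set of $a$ of prior mass at least $\frac12$.

Integrate over these $a$ and over $|h-h_0|\le1/n$. On this set $\log p_h(y)$ and $\Lambda_a(h)$ vary by $O(1)$. The denominator is thus at least $cn^{-2}p_{h_0}(y)$, which proves (16).

**Item 2.** By (11), $\mathcal L(h_\omega,h)$ converges uniformly to
$$-\frac12\Big[\log u+\int\log(g+\nu)\,d\mu(g)+\frac{F_1^2}u\big(1+(\rho^{-1}-\nu)M_1\big)\Big].$$
For fixed $\nu$, this has its unique maximum at $u=\mu_1^2q(\lambda)$. The derivative of the maximized value with respect to $\nu$ is
$$\frac{(\rho^{-1}-\nu)(M_2-M_1^2)}{2\big(1+(\rho^{-1}-\nu)M_1\big)} .$$
The denominator is positive because $\nu M_1\le1$. When $\rho>\rho_*$, the derivative is negative on the whole support, so the unique maximizer has $\nu=1/\rho_*$.

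By Lemma 2(b), $\Lambda_a$ varies by $o(n)$. Hence the posterior of $h$ concentrates at this maximizer. By Lemma 2(c) and the proof of Proposition 2,
$$r_\alpha\to\mathcal S^2(1/\rho_*),\qquad R+\tau^2\to\mathcal R(1/\rho_*)+\tau^2<\mathcal S^2(1/\rho_*).$$
The coverage tends to one.

**Item 3.** Now $h=h_0$ is fixed. The first assertion follows from Proposition 2. Lemma 2(c) gives $\sqrt n(r_\alpha-V(h_0))\to z_\alpha\sqrt{v_1}$.

Put $B=\sqrt n(|\omega|^2/d-1)$ and
$$c_1=\lim u_0\,\partial_uV(h_0)=u_0(M_1-\nu M_2)/M_1^2>0 .$$
Equation (14) still holds, and gives
$$\sqrt n\,\big(R+\tau^2-V(h_0)\big)=A-c_1B+o_P(1).$$

By (12), the trace of the $\omega\omega$ block of the quadratic form $\mathcal T(h_0,h_0)$ tends to $c_1$. Thus $\operatorname{Cov}(A,B\mid X)\to2\psi_2c_1$, while $\operatorname{Var}B\to2\psi_2$. The quadratic form $A-c_1B$ is therefore asymptotically normal with variance $v_1-2\psi_2c_1^2$. This variance is positive, because the Frobenius norm of the $\xi\xi$ block stays bounded away from zero. The claim follows with
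$$\vartheta^2=\frac{v_1}{v_1-2\psi_2c_1^2}>1.\qquad\square$$

### Proof of Theorem 3

Tempering multiplies both the prior variance of $\Theta$ and the noise variance by $T$. After substituting $\theta_j=\sqrt T\theta_j'$, the law $\Pi_T$ is the ordinary posterior of (1) with activation $\sigma_T=\sigma(\sqrt T\,\cdot)/\sqrt T$ and hyperparameters $(Tq,\lambda)$. Proposition 2 gives $R_T\to\mathcal R(\nu_T)$, where
$$\nu_T=\frac{\mathbb E\,\sigma(\sqrt TZ)^2}{\big(\mathbb E\,Z\sigma(\sqrt TZ)\big)^2}-1+\frac{\lambda}{\big(\mathbb E\,Z\sigma_T(Z)\big)^2}. \tag{17}$$

We show that $\nu_T$ is strictly increasing. The function $\mathsf e(z)=z\sigma'(z)/\sigma(z)$ decreases strictly from $\mathsf e(0+)=1$. Hence $\sigma(z)/z$ is strictly decreasing on $(0,\infty)$, and the last term of (17) is strictly increasing in $T$.

Let $\mathbb E'$ denote expectation under the law of $Z$ reweighted by $Z\sigma(\sqrt TZ)$, and put $W=\sigma(\sqrt TZ)/Z$. The derivative with respect to $\log T$ of the logarithm of the first fraction in (17) is
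$$\frac{\mathbb E'[\mathsf e(\sqrt T|Z|)\,W]}{\mathbb E'W}-\mathbb E'\mathsf e(\sqrt T|Z|).$$
This is nonnegative, because $W$ and $\mathsf e(\sqrt T|Z|)$ are both decreasing functions of $|Z|$.

Thus $\nu_T$ is continuous and strictly increasing, and $\nu_T\to\lambda/\sigma'(0)^2$ as $T\downarrow0$. By Proposition 2, $\mathcal R$ decreases strictly up to $1/\rho$ and increases strictly afterwards. Some $T<1$ therefore improves on $T=1$ exactly when $\nu_1>1/\rho$. This is condition 3, and by Proposition 2 it is equivalent to condition 2.

If also $\lambda/\sigma'(0)^2<1/\rho$, exactly one $T\in(0,1)$ solves $\nu_T=1/\rho$, and it attains the minimum of $\mathcal R$. $\square$
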